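\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\sq}{\mathbin{;}}
\newcommand{\id}{\textup{id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cod}{\operatorname{cod}}
\newcommand{\CF}{\operatorname{CF}}
\newcommand{\pp}{\operatorname{pp}}
\newcommand{\PRO}{\mathbf{PRO}}
\newcommand{\PROP}{\mathbf{PROP}}
\newcommand{\RS}{\mathcal{R}_\Sigma}
\newcommand{\XS}{\mathcal{X}_\Sigma}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\rw}{\longrightarrow}

\title{Term Rewriting for Diagrammatic Equivalence\\ in Free PROPs, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Term Rewriting in Free PROPs, and Its Limits}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two terms built by sequential and parallel composition are diagrammatically
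equivalent when they denote the same string diagram. Cailler, Delorme, Perdrix
and Tourret gave terminating and confluent rewriting systems for this problem in
PROs without states and effects and in the PROP without generators, and left the
general cases open. We give a terminating system for the free PROP on any set of
generators. It computes unique normal forms when no generator has type $0\to m$
with $m>0$. It does so in general after a polynomial-time preprocessing that
numbers the occurrences of such generators. We then determine when local rules
suffice on their own. A system is local if, apart from flattening terms into
layers, it only replaces consecutive layers containing a bounded number of
generators. If some generator has both inputs and outputs, then the free PROP,
and likewise the free PRO, has a terminating local system with unique normal
forms exactly when generators of types $0\to m$ and $n\to 0$, with $m,n>0$, are
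not both present.
\end{abstract}

\section{Introduction}

String diagrams are the usual notation for circuits and for many other processes
that compose both in sequence and side by side. On paper, one slides boxes along
wires and straightens crossings without comment. A proof assistant stores a
diagram as a term, and each of these silent moves becomes a proof obligation.
Such obligations arise throughout the certification of quantum circuit
equivalences, and general-purpose provers find them difficult~\cite{bench}.

The structures behind these terms are PROs, in which wires cannot cross, and
PROPs, in which they can. In both, a few coherence equations say which terms
denote the same diagram. A terminating and confluent rewriting system for these
equations decides equivalence, and its derivations serve as certificates.

Cailler, Delorme, Perdrix and Tourret~\cite{cdpt} constructed two such systems
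(see also~\cite[Chapter~6]{thesis}). One handles PROs in which every generator
has an input and an output. The other handles the PROP with no generators, that
is, permutations. They left open the cases of an arbitrary PRO and an arbitrary
PROP. Circuits with crossing wires need the latter, and the difficulty is that a
generator can slide through a swap.

\paragraph{Contributions.}
Call a generator a \emph{proper state} if it has outputs but no input, a
\emph{proper effect} if it has inputs but no output, a \emph{scalar} if it has
neither, and a \emph{gate} if it has both. We prove two main results.
\begin{enumerate}
\item For every set of generators $\Sigma$, we give a terminating rewriting
system for $\PROP_\Sigma$ on the usual syntax of terms. On terms in which no
proper state occurs twice, it is confluent, and two terms are equivalent exactly
when they have the same normal form. Arbitrary terms are brought into this case
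by a polynomial-time numbering of their proper states. A suitable strategy
reaches the normal form in a number of steps polynomial in the size of the term
and its number of wires (Theorem~\ref{th:prop}).
\item We consider \emph{local} systems, which flatten a term into layers and
replace consecutive layers containing boundedly many generators
(Definition~\ref{def:local}). The systems of~\cite{cdpt} and ours have this
shape. If $\Sigma$ contains a gate, then $\PROP_\Sigma$ has a terminating local
system with unique normal forms if and only if $\Sigma$ has no proper state or no
proper effect. The same criterion holds for $\PRO_\Sigma$
(Theorem~\ref{th:class}).
\end{enumerate}
For example, local rules suffice for unitary quantum circuits with global phases,
and they still do if one adds either qubit initialization or discarding. With
both, they cannot suffice. The proofs below have not been machine-checked.

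\paragraph{Related Work.}
We reuse from~\cite{cdpt} the rules that flatten a term, their termination
measure, and the treatment of permutations by toboggans. The last is close to the
work of Lafont~\cite{lafont}, who rewrites diagrams for particular theories with
the interchange law left implicit.

In the planar setting, Delpeuch and Vicary~\cite{dv} proved that exchanging
layers in a fixed direction is terminating and confluent on boundary-connected
diagrams, and they decide equivalence of all planar diagrams by a separate
algorithm. Forest and Mimram~\cite{fm} proved termination when every generator
has an output, and Pous~\cite{pous} verified a normalization procedure under the
same hypothesis. Our positive result for PROs is therefore new only in its
treatment of scalars. Both~\cite{dv} and~\cite{fm} observe that the exchange rule
loops on closed components. Our negative result rules out every local repair of
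that rule. Its proof uses Squier's idea that, in a convergent system, all loops
are generated by critical pairs~\cite{squier}, which Guiraud and
Malbos~\cite{gm} carried over to higher categories.

For PROPs, equivalence can be decided by comparing
graphs~\cite{js,bonchi,psv,tensorrocq}. What we add is a normal form and a
derivation within the term syntax. Our preprocessing is the classical traversal
of a graph with ordered ports, as in~\cite{weinberg}. Finally, circuits whose
wires keep fixed positions form trace monoids. These have a finite convergent
system on their generators only when the independence relation has a transitive
orientation (see~\cite{diekert}). Our normal form avoids this restriction by not
returning wires to their positions after each gate.

\paragraph{Outline of the Paper.}
Section~\ref{sec:bg} recalls PROs and PROPs and defines local systems.
Section~\ref{sec:prop} gives the normal form and the rewriting system for PROPs.
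Section~\ref{sec:pro} treats PROs without proper states.
Section~\ref{sec:neg} proves the impossibility result and the classification, and
Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:bg}

\subsection{Terms and their Graphs}

A \emph{signature} is a set $\Sigma$ of \emph{generators}, with maps
$\dom,\cod:\Sigma\to\N$. We fix a total order on $\Sigma$, and algorithmic
statements count a comparison as one operation. A \emph{state} is a generator
with domain $0$, that is, a proper state or a scalar. Every other generator is
called a \emph{box}.

\emph{Terms} are built from generators and identities $\id_n:n\to n$. From
$u:n\to p$ and $v:p\to m$ one forms $u\sq v:n\to m$. From $u:n\to m$ and
$v:p\to q$ one forms $u\otimes v:n+p\to m+q$, drawn with $u$ above $v$. Terms of
a PROP may also contain the \emph{swaps} $\sigma_{n,m}:n+m\to m+n$, which move
the last $m$ wires above the first $n$. We do not count swaps as generators.
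Positions of wires are numbered from the top, starting at $1$.

The \emph{graph} $\Gamma(t)$ of a term has one labelled vertex for each
occurrence of a generator, with numbered input and output ports. Each
\emph{wire} runs from an input of $t$ or an output port to an output of $t$ or an
input port. Swaps and identities only route wires. An \emph{isomorphism} of graphs
is a bijection of vertices that preserves labels and wires, respecting port
numbers and fixing the inputs and outputs. A term is \emph{closed} if it has type
$0\to0$.

\subsection{Diagrammatic Equivalence}

The free PRO, written $\PRO_\Sigma$, is the quotient of the swap-free terms by the
axioms of a strict monoidal category. These state that $\sq$ and $\otimes$ are
associative, with units $\id_n$ and $\id_0$ respectively, and that
\[
\id_n\otimes\id_m=\id_{n+m},\qquad
(u_1\sq u_2)\otimes(v_1\sq v_2)=(u_1\otimes v_1)\sq(u_2\otimes v_2).
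\]
The free PROP, written $\PROP_\Sigma$, is the quotient of all terms by these
axioms and those making $\sigma$ a natural symmetry (they are listed
in~\cite[Fig.~1]{cdpt}). We write $\equiv$ for equality in the structure under
discussion.

\begin{theorem}[Joyal and Street \cite{js}; see {\cite[Theorem~3.12]{selinger}}]
\label{th:js}
Two terms of the same type are equivalent in $\PROP_\Sigma$ if and only if their
graphs are isomorphic.
\end{theorem}

In particular, terms that are equivalent in $\PRO_\Sigma$ have isomorphic graphs.

\subsection{Words and Local Rewriting Systems}

A \emph{layer} is a term $\id_k\otimes(x\otimes\id_\ell)$, where $x$ is a
generator or a swap and any factor $\id_0$ is omitted. We call $k$ its
\emph{offset} and write the layer $L^k(x)$, since $\ell$ is determined by the
domain. A \emph{word} is a composable sequence $u_1\cdots u_p$ of layers with a
specified domain. We identify it with the term
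$u_1\sq(u_2\sq(\cdots\sq u_p))$, or with an identity if $p=0$. The
\emph{whiskering} $a\otimes w\otimes b$ adds $a$ wires above and $b$ wires below
every layer of $w$. Each term $t$ is equivalent to a word $W(t)$, defined as
follows: $W(\id_n)$ is empty, $W(x)=L^0(x)$, and
\[
W(u\sq v)=W(u)\,W(v),\qquad
W(u\otimes v)=\bigl(W(u)\otimes\dom v\bigr)\bigl(\cod u\otimes W(v)\bigr).
\]

An \emph{exchange} replaces, inside a word, one side of the equivalence
\begin{equation}\label{eq:exch}
L^a(x)\,L^b(y)\equiv L^{b+\dom x-\cod x}(y)\,L^a(x)
\qquad(b\ge a+\cod x)
\end{equation}
by the other. Two words are equivalent in $\PRO_\Sigma$ if and only if they are
related by a sequence of exchanges~\cite[Section~2]{dv}.

The \emph{structural rules} are rules (R1)--(R9) of~\cite{cdpt} and two rules
for $\id_0$:
\begin{gather*}
(t\sq u)\sq v\rw t\sq(u\sq v)\qquad
(t\otimes u)\otimes v\rw t\otimes(u\otimes v)\\
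\id_n\sq t\rw t\qquad t\sq\id_n\rw t\qquad
\id_0\otimes t\rw t\qquad t\otimes\id_0\rw t\\
\id_n\otimes\id_m\rw\id_{n+m}\qquad
\id_n\otimes(\id_m\otimes t)\rw\id_{n+m}\otimes t\\
\id_n\otimes(u\sq v)\rw(\id_n\otimes u)\sq(\id_n\otimes v)\\
(u\sq v)\otimes\id_n\rw(u\otimes\id_n)\sq(v\otimes\id_n)\\
u\otimes v\rw(u\otimes\id_{\dom v})\sq(\id_{\cod u}\otimes v)
\quad\text{if neither $u$ nor $v$ is some $\id_n$.}
\end{gather*}

\begin{definition}[local system]\label{def:local}
A \emph{local system} is a set $\Sys$ of rules $u\rw v$, where $u$ and $v$ are
equivalent words and $u$ is not empty, such that $\Sys$ is closed under
whiskering and, for some $B\in\N$, every left-hand side contains at most $B$
occurrences of generators.

On words, $\Sys$ acts by $xuy\rw xvy$. On terms, it acts in any context by the
structural rules and, for each rule $u_1\cdots u_p\rw v_1\cdots v_q$, by that rule
itself and by
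\[
u_1\sq(\cdots\sq(u_p\sq t))\rw v_1\sq(\cdots\sq(v_q\sq t)).
\]
It is \emph{complete} if it terminates and every equivalence class contains
exactly one irreducible element.
\end{definition}

Thus a system is complete exactly when it is terminating and confluent and its
steps generate $\equiv$. The set of rules may be infinite, and a rule may contain
any number of swaps. Both systems of~\cite{cdpt} have this shape, up to the
handling of $\id_0$ and the fact that they expand a swap inside its layer. The
next lemma lets us work with words from now on.

\begin{lemma}\label{lem:lift}
A local system terminates on terms if and only if it terminates on words, and its
irreducible terms are exactly its irreducible words. Hence it is complete on
terms if and only if it is complete on words.
\end{lemma}
\begin{proof}
As in~\cite{cdpt}, put $\beta(\id_n)=2$, $\beta(x)=5$ for generators and swaps,
$\beta(u\sq v)=2\beta(u)+\beta(v)+1$ and $\beta(u\otimes v)=\beta(u)^2\beta(v)$.
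This interpretation is strictly monotone, and every structural rule decreases it.
For the last rule, $a=\beta(u)$ and $b=\beta(v)$ are at least $5$, and the
decrease is $(a^2-4)(b-4)-17>0$. The other rules are immediate.

Structural rules preserve $W$. For a context $K$, we have
$W(K[t])=x\,(a\otimes W(t)\otimes b)\,y$ with $x,y,a,b$ depending only on $K$.
Since $\Sys$ is closed under whiskering, a non-structural step $t\rw t'$ gives a
step $W(t)\rw W(t')$ on words. So termination on words implies termination on
terms, by the lexicographic pair $(W,\beta)$. Conversely, a step on a word is a
step on the corresponding term, followed by at most one removal of an identity.

Suppose that no structural rule applies to $u\otimes v$. Then exactly one factor
is an identity, and it is not $\id_0$. The other factor is not a sequential
composition, $u$ is not a parallel composition, and $v$ is not of the form
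$\id_m\otimes t$. It follows by induction that $u\otimes v$ is a layer. If no
structural rule applies to $u\sq v$, then neither factor is an identity and $u$
is not a sequential composition, so by induction $u\sq v$ is a word. Conversely,
no structural rule applies to a word. Finally $W(w)=w$ for a word $w$, so by the
previous paragraph $w$ is reducible as a term exactly when it is reducible as a
word. \qed
\end{proof}

\section{Term Rewriting in an Arbitrary PROP}\label{sec:prop}

In this section $\Sigma$ is any signature, and $\equiv$ refers to $\PROP_\Sigma$.

\subsection{Normal Form and Preprocessing}

For $d\ge1$, the \emph{toboggan} $T^k_d\coloneqq L^k(\sigma_{d,1})$ lifts the wire
at position $k+d+1$ to position $k+1$, keeping the other wires in order. We let
$T^k_0$ be the empty word. A word of toboggans is \emph{canonical} if its offsets
are strictly increasing. Each permutation $\pi$ is represented by exactly one
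canonical word $\CF(\pi)=T^0_{d_0}T^1_{d_1}\cdots$. Indeed, $d_0$ is determined by
the wire that must end at position $1$, then $d_1$ by the wire that must end at
position $2$, and so on. This is the canonical form of~\cite{cdpt}.

To accommodate generators, we attach to each box just the crossings that collect
its inputs at the position of the topmost one.

\begin{definition}[routed box]
Let $g:n\to m$ be a box, let $I=[i_1,\dots,i_n]$ be a list of distinct positions,
and put $k=\min I-1$. The \emph{routed box} with \emph{offset} $k$ is the word
\[
G(g,I)\coloneqq T^k_{d_1}\,T^{k+1}_{d_2}\cdots T^{k+n-1}_{d_n}\,L^k(g),
\]
where $d_r\ge0$ is chosen so that the $r$-th factor lifts the wire that entered at
position $i_r$ to position $k+r$. The wire entering at position $k+1$ is the
\emph{anchor}.
\end{definition}

On the list of wires, $G(g,I)$ replaces the anchor by the outputs of $g$ and
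deletes the other inputs of $g$. The remaining wires keep their order.

\begin{lemma}\label{lem:routed}
Let $C$ be canonical and let $g:n\to m$ be a box. Then $C\,L^k(g)$ is a routed box
if and only if all offsets in $C$ lie in $\{k,\dots,k+n-1\}$ and the wire entering
at position $k+1$ is an input of $g$. In particular, $L^k(g)$ is a routed box, and
so is every non-empty suffix of a routed box.
\end{lemma}
\begin{proof}
The conditions are clearly necessary. If they hold, then
$C=T^k_{d_1}\cdots T^{k+n-1}_{d_n}$ with $d_r\ge0$, and its $r$-th factor lifts
the $r$-th input of $g$. The topmost input enters at position $k+1$, so the word
is a routed box. A proper suffix of a routed box has no toboggan of offset $k$, so
it satisfies both conditions. \qed
\end{proof}

\begin{definition}[normal form]\label{def:nf}
A word is in \emph{normal form} if it can be written
\[
L^0(s_1)\cdots L^0(s_q)\;G(g_1,I_1)\cdots G(g_p,I_p)\;C\qquad(p,q\ge0),
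\]
where $s_1\le\dots\le s_q$ are states, $C$ is canonical, and the offsets $k_i$ of
the routed boxes satisfy $k_{i+1}<k_i+\cod g_i$ for all $i<p$.
\end{definition}

\begin{example}
Let $c:2\to2$ and $h:1\to1$. On three wires, $G(c,[1,3])=T^1_1L^0(c)$ and
$G(c,[3,1])=T^0_2L^0(c)$. The word $G(c,[1,3])\,G(h,[3])$ is not in normal form,
because $h$ has offset $2=0+\cod c$. Here $h$ acts on the second input, and the
equivalent normal form is $G(h,[2])\,G(c,[1,3])$.
\end{example}

Call a term \emph{repetition-free} if no proper state occurs twice in it. Boxes
and scalars may be repeated. The condition on offsets only compares neighbours,
but it determines the order of all the boxes.

\begin{lemma}\label{lem:unique}
Two equivalent repetition-free words in normal form are equal.
\end{lemma}
\begin{proof}
Consider first a normal form without states. Call a vertex \emph{ready} if all its
input wires are inputs of the word, and let its \emph{rank} be the least position
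of these wires. Distinct ready vertices have distinct ranks.

We claim that $g_1$, which has rank $k_1+1$, is the ready vertex of largest rank.
We argue by induction on $p$, the case $p=1$ being trivial. Suppose that a ready
vertex $v$ has larger rank. Its inputs lie below the anchor of $G(g_1,I_1)$ and
are not consumed by $g_1$. After $G(g_1,I_1)$ they therefore lie at positions
greater than $k_1+\cod g_1\ge k_2+1$. In the word that remains after removing
$G(g_1,I_1)$, the vertex $v$ is then ready and has larger rank than $g_2$. This
contradicts the induction hypothesis.

Now take two equivalent normal forms without states, and an isomorphism between
their graphs. By the claim it matches their first boxes, so the two words begin
with the same $G(g_1,I_1)$. The isomorphism restricts to one between the graphs of
the remaining words, and we conclude by induction on $p$. For $p=0$ we use the
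uniqueness of $\CF$.

In general, equivalent words contain the same multiset of states, so their normal
forms begin with the same word $L^0(s_1)\cdots L^0(s_q)$. An isomorphism must send
each proper state to the only vertex with the same label, and scalars have no
wires. So it restricts to an isomorphism between the graphs of the remaining
words, and the first case applies. \qed
\end{proof}

The hypothesis is needed. For $\eta:0\to1$, the words $L^0(\eta)L^0(\eta)$ and
$L^0(\eta)L^0(\eta)T^0_1$ are equivalent normal forms. We remove this ambiguity by
a preprocessing. Let $\Sigma^\#$ be obtained from $\Sigma$ by replacing each proper
state $s$ with copies $(s,i)$ for $i\in\N$, ordered lexicographically.

\begin{lemma}\label{lem:pp}
There is a map $\pp$, computable in time polynomial in the sizes of $t$ and
$\Gamma(t)$, that attaches distinct indices to the occurrences of proper states
in a term $t$, and such that $t_1\equiv t_2$ in $\PROP_\Sigma$ if and only if
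$\pp(t_1)\equiv\pp(t_2)$ in $\PROP_{\Sigma^\#}$.
\end{lemma}
\begin{proof}
Traverse $\Gamma(t)$ breadth-first, following wires in both directions and
visiting the ports of each vertex in a fixed order. Starting from the inputs and
outputs, taken in order, this numbers the vertices connected to the boundary.

In any other component, each choice of a starting vertex gives a numbering. It
also gives a \emph{code}, namely the list of labels and wires written in that
numbering. Choose a starting vertex with least code. Then sort these components by
their codes, breaking ties arbitrarily, and continue the numbering through them in
that order. Let $\pp(t)$ give each proper state the number of its vertex.

Isomorphic graphs yield the same numbered graph, because tied choices have
identical codes. Theorem~\ref{th:js} then gives the forward implication. The
converse follows by erasing indices. \qed
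\end{proof}

\subsection{Terminating and Confluent Rewriting System}

The system $\RS$ has three groups of rules. The first is adapted from~\cite{cdpt}
and normalizes permutations. Any swap layer that is not a toboggan is expanded by
\begin{equation}
L^k(\sigma_{n,m})\rw T^k_n\,T^{k+1}_n\cdots T^{k+m-1}_n.\tag{Sw}
\end{equation}
For $d,e\ge1$ and $k\ge j$, exactly one of the following rules applies to
$T^k_dT^j_e$:
\begin{align}
T^k_d\,T^j_e&\rw T^j_e\,T^{k+1}_d&&\text{if } k+d<j+e,\tag{T1}\\
T^k_d\,T^j_e&\rw T^j_{e-1}\,T^{k+1}_{d-1}&&\text{if } k<j+e\le k+d,\tag{T2}\\
T^k_d\,T^j_e&\rw T^j_{d+e}&&\text{if } k=j+e,\tag{T3}\\
T^k_d\,T^j_e&\rw T^j_e\,T^k_d&&\text{if } k>j+e.\tag{T4}
\end{align}

The second group acts on routed boxes:
\begin{align}
T^j_d\,G(g,I)&\rw G(g,I')\,\CF(\pi),\tag{Nat}\\
G(g,I)\,G(h,J)&\rw G(h,J')\,G(g,I'')\qquad\text{if }\min J\ge\min I+\cod g.\tag{Com}
\end{align}
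Rule (Nat) applies when $d\ge1$, the toboggans on its left have strictly
increasing offsets, and its left-hand side is not a routed box. The list $I'$
gives the positions of the inputs of $g$ before $T^j_d$. The graphs of
$T^j_dG(g,I)$ and $G(g,I')$ differ only by a permutation of their outputs, and
$\pi$ is that permutation. For instance, if $h:1\to1$, then
$T^0_1L^0(h)\rw L^1(h)T^0_1$.

The condition of (Com) says that all inputs of $h$ are wires that bypass $g$ and
enter below its anchor. The list $J'$ gives their positions at the start of the
word, and $I''$ gives the positions of the inputs of $g$ after $G(h,J')$. Note
that $\min J'>\min I$.

The third group moves states up and to the front. Here $s:0\to m$ and
$s':0\to m'$ are states, and $x$ is a box or a swap:
\begin{align}
L^{k+1}(s)&\rw L^k(s)\,T^k_m,\tag{St1}\\
L^k(x)\,L^j(s)&\rw L^j(s)\,L^{k+m}(x)&&\text{if } j\le k,\tag{St2}\\
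L^k(s')\,L^k(s)&\rw L^k(s)\,L^k(s')\,L^k(\sigma_{m',m})&&\text{if } s<s'.\tag{St3}
\end{align}

\begin{proposition}\label{prop:sound}
$\RS$ is a local system with $B=2$.
\end{proposition}
\begin{proof}
Closure under whiskering and the bound are clear. By Theorem~\ref{th:js}, it
remains to see that the two sides of each rule have isomorphic graphs. For (Nat)
this is the definition of $\pi$. In (Com), each box has the same inputs and the
same anchor on both sides. Both sides replace the two anchors by the corresponding
outputs and delete the other inputs, so they produce the same list of wires. For
the remaining rules, one follows each wire through both sides. \qed
\end{proof}

Termination needs some care. Rule (Nat) can raise a box and create new toboggans,
while (Com) puts a lower box first. Moreover, (Com) can fire on a suffix of a
routed box and leave part of its routing behind. Our measure therefore
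distinguishes toboggans according to where their wires end.

\begin{lemma}\label{lem:term}
$\RS$ terminates on words without states.
\end{lemma}
\begin{proof}
Rewriting preserves the graph. So the number $p$ of boxes and the number $N$ of
wires are constant, and all offsets are at most $N$. Cut the word after each box
layer, obtaining $p+1$ \emph{blocks}.

An occurrence of $T^j_d$ is \emph{tied} if the wire at position $j+1$ just before
it and the wire at position $j+1$ just after it end at the same vertex. Otherwise
it is \emph{loose}. Give weight $5$ to loose toboggans, $3$ to tied toboggans, $1$
to box layers and $0$ to other layers. To each block associate the vector
\[
(\omega_0,\omega_1,\dots,\omega_N,\iota).
\]
Here $\omega_j$ is the total weight of its layers of offset $j$, and $\iota$ counts
the pairs of its toboggans in which the earlier one has the larger offset.

The measure of the word consists of the number of swap layers that are not
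toboggans, followed by the vectors of the blocks from left to right. It is a tuple
of natural numbers of fixed length, which we order lexicographically.

Rule (Sw) decreases the first entry, and the other rules preserve it. A step does
not change the weight of any layer outside the redex, since the two sides of the
rule have isomorphic graphs. It is thus enough to show that the vector of the
block in which the redex begins decreases.

\smallskip\noindent\emph{Rules} (T1)--(T4). No offset smaller than $j$ is
involved. If $k=j$, the rule is (T1) or (T2). It removes two toboggans of offset
$j$ and creates at most one, so $\omega_j$ decreases because $3+3>5$.

If $k>j$, each side has exactly one toboggan of offset $j$; for (T2), note that
$e>k-j\ge1$. No other layer of the rule touches position $j+1$. The two wires that
determine the weight of this toboggan are therefore the same on both sides, and
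$\omega_0,\dots,\omega_{k-1}$ are unchanged. Rules (T1)--(T3) then decrease
$\omega_k$. Rule (T4) transposes two toboggans acting on disjoint positions, so it
preserves all weights and decreases $\iota$.

\smallskip\noindent\emph{Rule} (Com). Let $k$ be the offset of $G(g,I)$. At the
end of the block, $G(g,I)$ is replaced by $G(h,J')$, all of whose layers have
offset greater than $k$. So $\omega_k$ decreases and the earlier entries are
unchanged.

\smallskip\noindent\emph{Rule} (Nat). At the end of the block, $T^j_dG(g,I)$ is
replaced by $G(g,I')$. The word $\CF(\pi)$ belongs to the next block. Let
$n=\dom g$, and let $k$ and $k'$ be the offsets of $G(g,I)$ and $G(g,I')$. In each
possible case, $\omega_j$ decreases and the earlier entries are unchanged.
\begin{itemize}
\item Suppose $j\ge k+n$. Since offsets increase, $G(g,I)$ has no toboggan. Also
$I'=I$, so the block simply loses $T^j_d$.
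\item The case $k<j<k+n$ does not occur, as the left-hand side would be a routed
box by Lemma~\ref{lem:routed}.
\item Suppose $j=k$. The left-hand side is not a routed box, so by
Lemma~\ref{lem:routed} the wire entering at position $k+1$ is not an input of $g$.
Hence $k'>k$, and all new layers have offset greater than $j$.
\item Suppose $j<k$. The wire lifted by $T^j_d$ is not an input of $g$. Every
other wire moves down by at most one position, and their order is kept. So the
anchor is the same wire on both sides, and $k'\ge k-1\ge j$. If $k'>j$, all new
layers have offset greater than $j$.

If $k'=j$, the wire at position $j+1$ before $T^j_d$ is the anchor, whereas the
one at that position after it is not an input of $g$. Thus $T^j_d$ is loose. The
layers of offset $j$ in $G(g,I')$ are the box and at most one toboggan. That
toboggan has the anchor at position $j+1$ before it and the first input of $g$ at
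that position after it, so it is tied. Hence $\omega_j$ loses $5$ and gains at
most $3+1$. \qed
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:term}
$\RS$ terminates.
\end{proposition}
\begin{proof}
For words without states, write $u\succ u'$ if $u'$ is obtained from $u$ by a
non-empty sequence of rewrite steps and deletions of the last layer. This relation
is well-founded. Indeed, an infinite sequence of such operations contains
infinitely many rewrite steps, and keeping the deleted layers in place would
contradict Lemma~\ref{lem:term}.

Write an arbitrary word as $u_0L^{k_1}(s_1)u_1\cdots L^{k_q}(s_q)u_q$, where the
$s_i$ are states and the $u_i$ contain none. The multiset of states is invariant,
so the $s_i$ range over a finite ordered set. Compare the tuples
$(u_0,k_1,s_1,u_1,\dots,k_q,s_q,u_q)$ lexicographically. The first entry changed
by a step is some $k_i$ for (St1), some $u_i$ for (St2), some $s_i$ for (St3), and
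some $u_i$ for every other rule. In each case it decreases. \qed
\end{proof}

\begin{lemma}\label{lem:irr}
A word is irreducible for $\RS$ if and only if it is in normal form.
\end{lemma}
\begin{proof}
Let $w$ be irreducible. By (St1), its states have offset $0$. By (St2) they come
first, and by (St3) they are sorted. By (Sw) and (T1)--(T4), every run of swap
layers is a canonical word. Consider a box layer together with the whole run
preceding it, and take the longest suffix that is a routed box. This suffix is
everything, since otherwise (Nat) applies. Finally, consecutive routed boxes
satisfy $k_{i+1}<k_i+\cod g_i$, since otherwise (Com) applies.

Conversely, let $w$ be in normal form. The first and third groups of rules clearly
do not apply. Rule (Nat) does not apply, because non-empty suffixes of routed
boxes are routed boxes. The condition of (Com) depends only on the two box layers,
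and it fails by Definition~\ref{def:nf}. \qed
\end{proof}

\begin{proposition}\label{prop:poly}
A term of size $p$ whose graph has $N$ wires can be rewritten to a normal form in
a number of steps polynomial in $p+N$.
\end{proposition}
\begin{proof}
Apply the structural rules from the leaves upwards. Each composition then costs
linearly many steps, as it only whiskers and concatenates two words. Next, move
each state to the top with at most $N$ uses of (St1), and to the front with (St2).
Sort the states with at most $p^2$ uses of (St3), each followed by at most $p$
uses of (St2). Expand all swaps with (Sw). After the states there is now a word of
polynomial length made of boxes and toboggans.

Any word of $r$ toboggans becomes canonical in $O(r^3N)$ steps. Indeed,
(T1)--(T3) decrease the sum of $N-k$ over its offsets $k$, while (T4) preserves
this sum and removes an inversion.

Scan the word from left to right, keeping the scanned part in the form of routed
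boxes followed by a canonical word $C$. After reading a toboggan, make the tail
canonical again. After reading a box, apply (Nat) repeatedly to the longest routed
suffix and the toboggan before it. The cases in the proof of Lemma~\ref{lem:term}
show that the toboggans in front of the box remain canonical. Each application
uses up at least one toboggan of $C$, so there are at most $N$ of them. They leave
at most $N^2$ toboggans behind the box, and we make these canonical.

It remains to apply (Com) to consecutive routed boxes. Give the $i$-th wire
entering the first routed box the \emph{address} $(i)$. Give the $r$-th output of
a box the address of its anchor followed by $r$. Between routed boxes, the wires
are always listed in lexicographic order of addresses. Rule (Com) changes no
anchor, and hence no address, and it puts the box whose anchor has the larger
address first. It can therefore be applied at most $p^2$ times. \qed
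\end{proof}

\begin{theorem}\label{th:prop}
Let $\Sigma$ be any signature. The local system $\RS$ terminates on all terms, and
a suitable strategy takes a number of steps polynomial in the size of the term and
its number of wires. Moreover:
\begin{enumerate}
\item $\RS$ is confluent on repetition-free terms, and two such terms are
equivalent in $\PROP_\Sigma$ if and only if they have the same normal form. In
particular, $\RS$ is complete if $\Sigma$ has no proper state.
\item Arbitrary terms $t_1$ and $t_2$ are equivalent in $\PROP_\Sigma$ if and only
if $\pp(t_1)$ and $\pp(t_2)$ have the same normal form under
$\mathcal{R}_{\Sigma^\#}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Termination and the bound come from Lemma~\ref{lem:lift} and
Propositions~\ref{prop:term} and~\ref{prop:poly}. Every step preserves the
equivalence class and the multiset of generators. By Lemmas~\ref{lem:lift},
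\ref{lem:irr} and~\ref{lem:unique}, the class of a repetition-free term contains
exactly one irreducible term. This proves the first item. The second follows by
applying the first to $\Sigma^\#$ and using Lemma~\ref{lem:pp}. \qed
\end{proof}

Erasing the indices in the second item gives a conversion of polynomial length
between any two equivalent terms. Besides the rules of $\RS$, it uses only the
instances of (St3) with $s=s'$. For $\Sigma=\varnothing$, we recover the theorem
of~\cite{cdpt} on permutations.

\section{Term Rewriting in a PRO without Proper States}\label{sec:pro}

In this section $\Sigma$ has no proper state, and $\equiv$ refers to
$\PRO_\Sigma$. Effects and scalars are allowed. We choose the order on $\Sigma$ so
that scalars are larger than all other generators.

The system $\XS$ consists of the exchanges~\eqref{eq:exch}, oriented from left to
right:
\begin{equation}
L^a(x)\,L^b(y)\rw L^{b+\dom x-\cod x}(y)\,L^a(x)\qquad\text{if } b\ge a+\cod x,
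\tag{X}
\end{equation}
except those in which $x$ and $y$ are scalars with $a=b$ and $x\le y$. It is a
local system with $B=2$.

\begin{proposition}\label{prop:pro}
If $\Sigma$ has no proper state, then $\XS$ is complete for $\PRO_\Sigma$.
\end{proposition}
\begin{proof}
An omitted exchange is either trivial or the reverse of a rule. So the steps of
$\XS$ generate $\equiv$.

For termination, the new first layer has offset at least $a+\dom x$. If this
offset equals $a$, then $x$ is a scalar and $b=a$, so $y<x$. Thus a step keeps a
prefix of the word and gives the next layer either a larger offset, or the same
offset and a smaller generator. An equivalence class contains finitely many words,
all of the same length, so $\XS$ terminates.

By Newman's lemma~\cite{trs}, it remains to join overlapping steps. These occur in
a word $L^a(x)L^b(y)L^c(z)$ with $b=a+\cod x+e$ and $c=b+\cod y+f$, where
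$e,f\ge0$. This word is a whiskering of
$W(x\otimes\id_e\otimes y\otimes\id_f\otimes z)$. Each ordering of the three
generators gives a word, which we denote by that ordering. Consider
\[
xyz\rw yxz\rw yzx\rw zyx,\qquad xyz\rw xzy\rw zxy\rw zyx.
\]
Each arrow is an exchange in which the upper generator initially comes first. It
is a step of $\XS$ unless both generators are scalars, no wire separates them, and
the upper one is not larger. The pairs $x,y$ and $y,z$ are always separated by $e$
and $f$ wires respectively, so their exchanges are steps by assumption.

An exchange of $x$ and $z$ can fail only if $x\le z$ are scalars, $e=f=0$, and
$\dom y=0$ or $\cod y=0$. In that case $y$ is not a scalar, since the two given
steps would imply $x>y>z$. So $y:n\to0$ is a proper effect, and $a=b=c$. For every
scalar $r$ we have the steps
\[
L^a(r)\,L^a(y)\rw L^a(y)\,L^a(r)\rw L^{a+n}(r)\,L^a(y).
\]
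The two reducts of $L^a(x)L^a(y)L^a(z)$ therefore rewrite as follows:
\begin{align*}
L^a(y)L^a(x)L^a(z)&\rw^*L^{a+n}(x)L^{a+n}(z)L^a(y),\\
L^a(x)L^{a+n}(z)L^a(y)&\rw L^{a+n}(z)L^a(x)L^a(y)\rw^*L^{a+n}(z)L^{a+n}(x)L^a(y).
\end{align*}
The second result equals the first if $x=z$, and rewrites to it if $x<z$. \qed
\end{proof}

\section{Term Rewriting with Both States and Effects}\label{sec:neg}

We now show that the restrictions above cannot be removed by choosing better local
rules. The argument is the same for PROs and PROPs.

\subsection{An Obstruction to Local Systems}

Two copies of a closed diagram can be moved past each other by exchanges. This
leads from a word back to itself while permuting its vertices. We show that a
complete local system cannot account for such a loop when the diagram is large and
connected.

\begin{theorem}\label{th:obstruction}
Let $\mathbf{P}$ be $\PRO_\Sigma$ or $\PROP_\Sigma$. If $\mathbf{P}$ has closed
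words with connected graphs and arbitrarily many vertices, then no local system is
complete for $\mathbf{P}$.
\end{theorem}
\begin{proof}
Suppose that $\Sys$ is complete, with bound $B\ge1$. Choose a closed word $c$
whose graph is connected and has more than $2B$ vertices. Let $\mathcal{C}$ be the
set of words equivalent to $cc$, and let $z$ be its irreducible element.

\smallskip\noindent\emph{Step 1: small factors are rigid.}
Let $xuy\in\mathcal{C}$, where $u$ has at most $2B$ vertices. An automorphism of
$\Gamma(u)$ extends to $\Gamma(xuy)$ by fixing the vertices of $x$ and $y$. The
graph $\Gamma(xuy)$ has two components, each with more than $2B$ vertices, so the
extension fixes a vertex in each. Since ports are numbered, an automorphism that
fixes a vertex fixes its neighbours. Hence it is the identity.

Consequently, for every $v\equiv u$ there is exactly one isomorphism
$\Gamma(u)\to\Gamma(v)$. We call the replacement of $u$ by $v$ in $xuy$ a
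\emph{small move}. It induces an isomorphism $\Gamma(xuy)\to\Gamma(xvy)$, given by
this unique isomorphism on $u$ and by the identity on $x$ and $y$. Rewrite steps
and exchanges in $\mathcal{C}$ are small moves. A sequence of small moves induces
the composite isomorphism.

\smallskip\noindent\emph{Step 2: normalization induces a well-defined
isomorphism.}
We claim that, for $w\in\mathcal{C}$, all rewrite sequences from $w$ to $z$ induce
the same isomorphism $\nu_w:\Gamma(w)\to\Gamma(z)$. We use well-founded induction
along $\rw$. The claim is trivial for $w=z$. Otherwise consider two first steps
$w\rw w_1$ and $w\rw w_2$, inducing $\varphi_1$ and $\varphi_2$. We find sequences
$w_i\rw^*w'$, inducing $\psi_i$, such that $\psi_1\varphi_1=\psi_2\varphi_2$.

If the two redexes are disjoint, we contract the remaining redex on each side. If
they overlap, their union is a factor $u$ of $w=xuy$ with at most $2B$ vertices.
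Its two reducts are equivalent words, so by completeness they rewrite to a common
word $v$. We perform these steps between $x$ and $y$. Both composites are the
identity on $x$ and $y$, and they agree on $u$ by Step~1.

The induction hypothesis now gives
\[
\nu_{w_1}\varphi_1=\nu_{w'}\psi_1\varphi_1=\nu_{w'}\psi_2\varphi_2=\nu_{w_2}\varphi_2,
\]
which proves the claim.

\smallskip\noindent\emph{Step 3: loops of small moves are trivial.}
Let a small move from $xuy$ to $xvy$ induce $\varphi$. Rewrite $u$ and $v$ to
their common irreducible word $v'$. By Step~1, the two resulting isomorphisms from
$\Gamma(xuy)$ to $\Gamma(xv'y)$, one direct and one through $\varphi$, coincide.
By Step~2, it follows that $\nu_{xuy}=\nu_{xvy}\,\varphi$. So if a sequence of
small moves from $w$ to $w$ induces $\theta$, then $\nu_w=\nu_w\theta$, and
$\theta$ is the identity.

\smallskip\noindent\emph{Step 4: a non-trivial loop.}
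Let $c_1$ and $c_2$ be two copies of $c$. Every interleaving of their layers
defines a word in $\mathcal{C}$, in which the wires of $c_1$ are kept above those
of $c_2$. Transposing two adjacent layers from different copies is an exchange,
and its isomorphism lets each vertex follow its layer. Such transpositions lead
from the interleaving $c_1c_2$ to the interleaving $c_2c_1$. As $c$ is closed,
both are the word $cc$. The induced automorphism sends the vertices of the first
half of $cc$ to those of the second half, contradicting Step~3. \qed
\end{proof}

\begin{remark}
As a statement about rewriting of words, the proof uses neither closure under
whiskering nor any computability of the rules. It also remains valid if the layers
are supplemented by new letters abbreviating arbitrary diagrams, provided the
graphs of left-hand sides still have a bounded number of vertices.
\end{remark}

\subsection{Classification}

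\begin{lemma}\label{lem:large}
If $\Sigma$ contains a proper state, a proper effect and a gate, then there are
swap-free closed words with connected graphs and arbitrarily many vertices.
\end{lemma}
\begin{proof}
Let $\eta:0\to a$, $\varepsilon:b\to0$ and $g:n\to m$, with $a,b,n,m\ge1$. Fix
$r\in\N$. Start with $bn^r$ copies of $\eta$ in parallel, which produce $abn^r$
wires. Then, $r$ times, feed all the wires into parallel copies of $g$. This is
possible because there are $abn^{r-i}m^i$ wires after round $i$. Close the final
$abm^r$ wires with copies of $\varepsilon$.

The graph contains a path through $r$ gates. Flatten the term to a word, and
delete all layers and wires outside the component of this path. What remains is a
closed word with a connected graph and at least $r$ vertices. \qed
\end{proof}

\begin{theorem}\label{th:class}
Let $\Sigma$ contain at least one gate. The following are equivalent.
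\begin{enumerate}
\item $\PROP_\Sigma$ has a complete local system.
\item $\PRO_\Sigma$ has a complete local system.
\item $\Sigma$ has no proper state, or $\Sigma$ has no proper effect.
\end{enumerate}
When they hold, there are such systems with at most two generators in each
left-hand side.
\end{theorem}
\begin{proof}
If the third statement fails, the first two fail by Lemma~\ref{lem:large} and
Theorem~\ref{th:obstruction}. If $\Sigma$ has no proper state, they hold by
Theorem~\ref{th:prop} and Proposition~\ref{prop:pro}.

Suppose that $\Sigma$ has no proper effect. Exchanging $\dom$ and $\cod$ gives a
signature $\Sigma^{\mathrm{op}}$ with no proper state. Reading a word backwards,
with $\sigma_{n,m}$ replaced by $\sigma_{m,n}$, is a bijection between words over
$\Sigma^{\mathrm{op}}$ and words over $\Sigma$. It preserves equivalence, factors,
whiskering and the number of generators. It therefore carries a complete local
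system for $\Sigma^{\mathrm{op}}$ to one for $\Sigma$, which is complete on terms
by Lemma~\ref{lem:lift}. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

Every free PROP has a terminating rewriting system that yields unique normal forms
once the proper states of a term have been numbered. For signatures containing a
gate, local rules alone suffice exactly when proper states and proper effects do
not occur together, in PROs as well as in PROPs.

Some cases remain open. For signatures without gates, our positive results still
apply, and so does Theorem~\ref{th:obstruction}. They leave undecided the
gate-free signatures that have both proper states and proper effects but whose
connected closed diagrams have bounded size. Theorem~\ref{th:obstruction} also
says nothing about systems outside Definition~\ref{def:local}, such as systems
whose rules inspect entire subterms. Finally, since $\RS$ shares its structural
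and permutation rules with~\cite{cdpt} up to small changes, a natural next step is
to extend their Isabelle/HOL development to it.

\end{document}
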